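# CONVERGENCE OF THE LINEARIZED BREGMAN ITERATION BY ONE TELESCOPING SUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Osher and Shen proved that, for a surjective matrix $A$ and $0<\delta<1/\|AA^T\|$, the linearized Bregman iteration converges to the minimizer of $\mu\|u\|_1+\frac1{2\delta}\|u\|^2$ subject to $Au=f$. They also showed that this minimizer tends to the basis pursuit solution of least $\ell_2$-norm as $\mu\to\infty$. We give a short, self-contained proof of their theorem. The convergence of the iteration follows from one telescoping sum, which bounds the sum of the squared errors explicitly. This argument uses no Lagrange multiplier, no subsequence, and no preliminary result on the residuals or on the boundedness of the iterates.

## 1. Introduction

Throughout, $A\in\mathbb R^{m\times n}$ is surjective, $f\in\mathbb R^m$, and $\mu,\delta>0$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $A^\dagger=A^T(AA^T)^{-1}$. The basis pursuit problem is

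$$\min_{u\in\mathbb R^n}\{\|u\|_1: Au=f\}.\tag{1.1}$$

Its solutions form a nonempty compact convex set, so exactly one of them has the least $\ell_2$-norm. We call it $u_1$.

The linearized Bregman iteration [12] starts from $u^0=v^0=0$ and computes

$$\begin{cases}v^{k+1}=v^k+A^T(f-Au^k),\\ u^{k+1}=\delta T_\mu(v^{k+1}),\end{cases}\tag{1.2}$$

where $T_\mu$ applies the soft thresholding function

$$t_\mu(\xi)=\operatorname{sgn}(\xi)\max\{|\xi|-\mu,0\}\tag{1.3}$$

to each coordinate. The iteration is designed for the regularized problem

$$\min_{u\in\mathbb R^n}\{H(u): Au=f\},\qquad H(u)=\mu\|u\|_1+\frac1{2\delta}\|u\|^2.\tag{1.4}$$

Since $H$ is continuous, coercive and strictly convex, (1.4) has a unique solution $u^*_\mu$.

Building on [2], Cai, Osher and Shen [3, Theorem 2.4] proved that $u^k\to u^*_\mu$ when $0<\delta<1/\|AA^T\|$, and that $u^*_\mu\to u_1$ as $\mu\to\infty$. In this paper we give a simpler proof. It rests on the sum of the residuals,

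$$y^k=\sum_{j=0}^{k-1}(f-Au^j),\qquad\text{for which}\qquad y^0=0,\quad v^k=A^Ty^k.\tag{1.5}$$

The amounts $H(u^*_\mu)-H(u^k)$, added over $k<N$, dominate $\frac12\|y^N\|^2$ plus a multiple of the sum of the squared errors. On the other hand, they add up to at most a constant times $\|y^N\|$, because the average of the iterates has residual $y^N/N$. Comparing the quadratic bound with the linear one proves convergence.

## 2. Background and Main Result

We first describe the earlier proofs, then state the theorem and compare our proof with them. Nothing in Sections 2.1–2.3 is used later.

**2.1. Proofs by compactness.** The proof in [3] has four stages: the residual norm decreases, the iterates are bounded, the residual tends to zero, and every cluster point solves (1.4). Lorenz, Schöpfer and Wenger [7] show instead that the Bregman distance to each feasible point decreases. They deduce boundedness, extract a convergent subsequence, and identify its limit through the optimality conditions. Dai, Deng and Zhang [5] follow a similar plan for more general problems.

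**2.2. Proofs by error bounds.** Lai and Yin [6] obtain linear convergence from a restricted strong convexity property of the dual problem. Schöpfer and Lorenz [10] combine the decrease of the Bregman distance with bounds on that distance in terms of the residual. The simplest of their bounds compares an iterate with its orthogonal projection onto the feasible set.

**2.3. The proof by a Lagrange multiplier.** Cai, Candès and Shen [1] and Yin [11] recognized (1.2) as Uzawa's algorithm, that is, as a gradient method for the dual of (1.4). This gives the shortest earlier proof that we know. One first obtains a vector $y^*$ with $u_\mu^*=\delta T_\mu(A^Ty^*)$, either from the Lagrange multiplier theorem for nonsmooth convex problems or by solving the dual problem. One then proves and sums the inequality

$$\|y^{k+1}-y^*\|^2\le\|y^k-y^*\|^2-\Big(\frac2\delta-\|AA^T\|\Big)\|u^k-u^*_\mu\|^2 .$$

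**2.4. Main result.** The following is [3, Theorem 2.4], together with the estimate from which we derive it. Put

$$L=\|A^\dagger\|\Big(\mu\sqrt n+\frac1\delta\|A^\dagger f\|\Big).\tag{2.1}$$

**Theorem 2.1 (Main Theorem).** *Let $A$ be surjective and $0<\delta<1/\|AA^T\|$. For every $\mu>0$, the iterates of (1.2) satisfy*

$$\Big(\frac1\delta-\|AA^T\|\Big)\sum_{k=0}^\infty\|u^k-u^*_\mu\|^2\le L^2,\tag{2.2}$$

*and hence converge to the unique solution $u^*_\mu$ of (1.4). Furthermore, $\lim_{\mu\to\infty}\|u^*_\mu-u_1\|=0$.*

Our proof of (2.2) omits the preliminary stages of the proofs in Sections 2.1 and 2.2. Boundedness of the iterates and decay of the residual are consequences of (2.2), not steps towards it. Like the proof in Section 2.3, ours sums one inequality, but it does not need $y^*$ to exist. A reader who takes the multiplier theorem for granted will find the two proofs about equally long. The saving is that this theorem is replaced by Lemma 3.2, which only compares two values of $H$.

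The ingredients have precedents. Summing the increments of $\|y^k\|^2$ and passing to averages is the standard way to study *averaged* iterates of dual methods; see Nedić and Ozdaglar [9] and, closest to our computation, Yu and Neely [13]. Those analyses work in settings where a multiplier exists. Lemma 3.2 is an exact penalty inequality in the spirit of [4, Proposition 2.4.3], and it uses the same projection as [10]. Our contribution, which we have not seen elsewhere, is to apply that inequality to the average in place of a multiplier, and so to obtain convergence of the iterates themselves. The short argument for $\mu\to\infty$ is the known one (see [2] and [1, Theorem 3.1]), and we include it for completeness. A stronger statement about large $\mu$ follows from [8, 11].

## 3. Proof of the Convergence

We need two inequalities for $H$, neither of which involves the iteration. The first is the usual subgradient inequality for soft thresholding.

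**Lemma 3.1.** *If $u=\delta T_\mu(v)$, then for every $x\in\mathbb R^n$,*

$$H(x)-H(u)\ge\langle v,x-u\rangle+\frac1{2\delta}\|x-u\|^2 .$$

*Proof.* Let $p=v-u/\delta$. By (1.3), $\|p\|_\infty\le\mu$ and $\langle p,u\rangle=\mu\|u\|_1$. The left side minus the right side equals $\mu\|x\|_1-\mu\|u\|_1-\langle p,x-u\rangle=\mu\|x\|_1-\langle p,x\rangle\ge0$. $\square$

The second says that a nearly feasible point cannot lie far below the optimal value.

**Lemma 3.2.** *For every $u\in\mathbb R^n$, we have $H(u^*_\mu)-H(u)\le L\|f-Au\|$.*

*Proof.* Let $d=A^\dagger(f-Au)$ and $x=u+d$, so that $Ax=f$. Since $d$ is orthogonal to $\ker A$, we have $\langle x,d\rangle=\langle A^\dagger f,d\rangle$. Using $\|x\|^2-\|u\|^2\le2\langle x,d\rangle$, we get

$$H(u^*_\mu)-H(u)\le H(x)-H(u)\le\mu\|d\|_1+\frac1\delta\langle A^\dagger f,d\rangle\le L\|f-Au\|.\qquad\square$$

*Proof of Theorem 2.1.* Put $e^k=u^*_\mu-u^k$ and $c=\frac1\delta-\|AA^T\|>0$. By (1.5), $y^{k+1}=y^k+Ae^k$ and $v^k=A^Ty^k$, so

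$$2\langle v^k,e^k\rangle=\|y^{k+1}\|^2-\|y^k\|^2-\|Ae^k\|^2.$$

Since $u^k=\delta T_\mu(v^k)$ for all $k\ge0$, Lemma 3.1 with $x=u^*_\mu$ gives

$$\|y^{k+1}\|^2-\|y^k\|^2+c\|e^k\|^2\le2\big(H(u^*_\mu)-H(u^k)\big).\tag{3.1}$$

The average $\bar u=\frac1N\sum_{k<N}u^k$ satisfies $f-A\bar u=y^N/N$. Sum (3.1) over $k<N$, and apply first the convexity of $H$ and then Lemma 3.2:

$$\|y^N\|^2+c\sum_{k<N}\|e^k\|^2\le2N\big(H(u^*_\mu)-H(\bar u)\big)\le2L\|y^N\|\le\|y^N\|^2+L^2.\tag{3.2}$$

Cancelling $\|y^N\|^2$ proves (2.2), and therefore $u^k\to u^*_\mu$.

For the last assertion, the inequalities $\|u_1\|_1\le\|u^*_\mu\|_1$ and $H(u^*_\mu)\le H(u_1)$ give

$$0\le2\delta\mu\big(\|u^*_\mu\|_1-\|u_1\|_1\big)\le\|u_1\|^2-\|u^*_\mu\|^2 .$$

Thus $\|u^*_\mu\|\le\|u_1\|$, and $\|u^*_\mu\|_1\to\|u_1\|_1$ as $\mu\to\infty$. Every cluster point of the bounded family $u^*_\mu$, as $\mu\to\infty$, is then a solution of (1.1) with $\ell_2$-norm at most $\|u_1\|$, and so equals $u_1$. Hence $u^*_\mu\to u_1$. $\square$

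This completes the proof of the main theorem. We close by showing that the same sum handles Lipschitz convex regularizers, as considered in [3, Theorem 3.5], and reaches the larger range of $\delta$ known from Section 2.3.

**Theorem 3.3.** *Let $A$ be surjective, $\mu>0$ and $0<\delta<2/\|AA^T\|$. Let $J:\mathbb R^n\to\mathbb R$ be convex and $K$-Lipschitz for the Euclidean norm. Put $H=\mu J+\frac1{2\delta}\|\cdot\|^2$, and let $u^*$ minimize $H$ subject to $Au=f$. Starting from $v^0=0$, define*

$$u^k=\arg\min_x\{H(x)-\langle v^k,x\rangle\},\qquad v^{k+1}=v^k+A^T(f-Au^k).$$

*Then $\big(\frac2\delta-\|AA^T\|\big)\sum_{k\ge0}\|u^k-u^*\|^2\le L^2$, where $L$ is given by (2.1) with $K$ in place of $\sqrt n$.*

*Proof.* Suppose that $\Phi-\frac1{2\delta}\|\cdot\|^2$ is convex and that $z$ minimizes $\Phi$ over a convex set $S$. For $x\in S$, comparing $z$ with $z+t(x-z)$ and letting $t\downarrow0$ gives

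$$\Phi(x)\ge\Phi(z)+\frac1{2\delta}\|x-z\|^2.\tag{3.3}$$

Let $G=H-\frac1{2\delta}\|\cdot-u^*\|^2$. Up to a constant this is $\mu J+\frac1\delta\langle u^*,\cdot\rangle$, so $G$ is convex. With $e^k=u^*-u^k$, inequality (3.3) for $\Phi=H-\langle v^k,\cdot\rangle$ on $\mathbb R^n$ gives

$$G(u^*)-G(u^k)\ge\langle v^k,e^k\rangle+\frac1\delta\|e^k\|^2 .$$

For $\Phi=H$ on $\{x:Ax=f\}$, it shows that $u^*$ minimizes $G$ on that set. Hence, for any $u$ and $d=A^\dagger(f-Au)$,

$$G(u^*)-G(u)\le G(u+d)-G(u)\le\mu K\|d\|+\frac1\delta\langle A^\dagger f,d\rangle\le L\|f-Au\| .$$

These two inequalities take the place of Lemmas 3.1 and 3.2, and yield (3.1) and (3.2) with $G$ in place of $H$ and $c=\frac2\delta-\|AA^T\|$. $\square$
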